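# BLOCK STATIONARITY OF LINEAR MULTISCALE AUTOREGRESSIVE MODELS: POLYNOMIAL ITERATION, EXACT COMPLEXITY AND UNDECIDABILITY ACROSS RESOLUTIONS

Claude

*Autonomous unpublished manuscript*

The HM-MVAR model couples spike trains with the wavelet coefficients of continuous signals over $J$ dyadic scales. The known conditions for its block stationarity are contraction conditions, which are only sufficient. We determine how hard a necessary and sufficient condition must be in the linear Gaussian case, with the Haar time grid and lags of at most one cycle. We prove that the scales can carry out any polynomial iteration, whose result gives the growth rate of the model from one block to the next. For an explicit family with two signals, the parameters giving block stationarity for all $J\ge2$ form the Mandelbrot set. For rational weights, with $J$ part of the input, deciding block stationarity is polynomial-time equivalent to PosSLP, the sign problem for arithmetic circuits. For families whose interactions repeat periodically across scales, block stationarity at all resolutions is undecidable. Both lower bounds hold with one signal, with growth rates outside $(1/2,2)$, and with the total outgoing weight of each coefficient bounded by any prescribed $\theta>1$. A bound $\theta<1$ gives block stationarity for every $J$.

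*MSC2020 subject classifications:* Primary 62M10, 60G10; secondary 37F10, 68Q17, 03D35.

*Keywords and phrases:* Autoregressive process, Multiscale approach, Block stationarity, Mandelbrot set, PosSLP, Undecidability.

## 1. Introduction.

Brain rhythms evolve at different speeds and influence one another. Spaziani, Girardeau, Bethus and Reynaud-Bouret [15] describe this with the Heterogeneous Multiscale Multivariate Autoregressive (HM-MVAR) model. Each local field potential (LFP) is expanded on $J$ wavelet scales, and each wavelet coefficient or spike is regressed on the past. Since the scales are updated at different rates, the natural equilibrium is invariant under shifts by blocks of length $2^J$.

Theorem 3.2 of [15], which relies on [10], gives a sufficient condition for such an equilibrium to exist. It forces every value of every interaction function to be below $2^{-J}$ in modulus. The authors leave open whether it is necessary in the multiscale setting. Leblanc [13] has since obtained a spectral radius condition for a version with spikes in continuous time, extending the classical condition for Hawkes processes [5]. These conditions use only the sizes of the interactions.

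For linear models one can hope for more. An ordinary vector autoregression has an exact criterion, given by a short list of polynomial inequalities. A periodic one has an exact criterion in terms of the product of its transition matrices over a period [16]. Here, however, the period is $2^J$, while the model may have only $O(J)$ parameters. It is therefore unclear whether there is an exact criterion of reasonable size, or one that covers all resolutions at once.

Stability is known to be undecidable for saturated systems [3] and for linear systems under arbitrary switching [4]. These results use a nonlinearity or a free choice of the next matrix. A linear HM-MVAR model has neither, and to our knowledge no such lower bound was known for it.

Our constructions have several antecedents. Quadratic iteration governs the spectra of certain limit periodic operators [2] and of the Mandelbrot matrices [8]. Recursive Markov chains evaluate polynomials through calls and returns, which makes their analysis PosSLP-hard [11]. We borrow that idea and let the dyadic time grid play the role of the stack. Finally, Moosbrugger [14] proved that it is undecidable whether one coordinate of a polynomial orbit ever exceeds another. We use a variant of this fact as a tool.

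For linear Gaussian models on the Haar grid, with lags of at most one cycle, the contributions are the following.

- We give explicit families whose stationarity regions are the Mandelbrot set or have $2^{J-1}$ components.
- We realize every polynomial iteration with a single LFP.
- We give an exact criterion using a polynomial number of arithmetic operations, and a matching lower bound: the problem is equivalent to PosSLP.
- We prove that block stationarity at all resolutions is undecidable for self-similar families, arbitrarily close to the contraction regime.

Section 2 presents the model and two preliminary criteria. Section 3 contains the explicit examples, Section 4 the general construction and Section 5 the complexity results. All proofs are in the Supplementary Material, which follows the conclusion.

## 2. The model and its growth rate.

**2.1. Notation.** We write $a:b$ for the integers from $a$ to $b$. There are $M$ neurons and $P$ LFPs. An index $i$ is either a neuron or a rhythm $(p,j)$, with $p\in1:P$ and $j\in0:J$. Its period $\tau_i$ is $1$ for a neuron, $2^{J+1-j}$ for a rhythm with $j\ge1$, and $2^J$ for the *drift* $j=0$.

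Throughout, the variables $Y^i_t$ appear at the times $t\in\tau_i\mathbb Z$, as for the Haar basis. Such a pair $(i,t)$ is a *site*. Block $b$ consists of the times $b2^J:(b+1)2^J-1$. Set

$$f^i_t=\mu^i+\sum_{(i',s):\,s<t}\ \sum_\kappa h^i_{i',\kappa}(t-s)\,\kappa(Y^{i'}_s).\tag{1}$$

The masks $\kappa$ form a finite family of 1-Lipschitz functions vanishing at $0$. For a neuron, we assume that $f^i_t\in[0,1]$ whatever the past.

A process is a *solution* if, given its past, its variables at time $t$ are independent with the following laws. For a neuron, $Y^i_t$ is Bernoulli with mean $f^i_t$. For a rhythm, $Y^i_t=f^i_t+\varepsilon^i_t$ with $\varepsilon^i_t\sim\mathcal N(0,\sigma_i^2)$ and $\sigma_i>0$. A solution is *block stationary* if its law is invariant under the shift by $2^J$. We call the model *stable* if it has such a solution.

**2.2. The contraction regime.** The *gain* is the largest total weight leaving a site:

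$$\Gamma=\max_{(i',s)}\ \sum_{(i,t):\,t>s}\ \sum_\kappa|h^i_{i',\kappa}(t-s)|.$$

**PROPOSITION 2.1.** *If $\Gamma<1$, there is a block stationary solution with moments of every order. The condition of Theorem 3.2 of [15] implies $\Gamma<1$.*

This follows from the usual Picard argument, as in [5, 13], and serves as a benchmark. The threshold does not depend on $J$, and the masks acting between rhythms need not be bounded.

**2.3. Linear local models.**

**DEFINITION 2.2.** A model is *linear* if $M=0$, all $\mu^i$ vanish and the only mask is the identity. It is then a list of *interactions* $(i',i,d,h)$, with source $i'$, target $i$, lag $d\ge1$ and weight $h=h^i_{i'}(d)$. It is *local* if $d\le\max(\tau_i,\tau_{i'})$ for every interaction.

Thus a local interaction lasts at most one cycle of the slower rhythm. An interaction draws an *arrow* of weight $h$ from $(i',s)$ to $(i,s+d)$ whenever both are sites. We discard interactions that draw no arrow. The weight of a path is the product of the weights of its arrows.

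A number $\lambda\in\mathbb C\setminus\{0\}$ is a *multiplier* if the equations without noise have a nonzero complex solution $y$ with $y^i_{t+2^J}=\lambda y^i_t$ at all sites. The *growth rate* $\rho$ is the largest modulus of a multiplier, or $0$ if there is none.

**LEMMA 2.3.** *A linear local model is stable if and only if $\rho<1$.*

*Suppose that one adds neurons, constants $\mu^i$, and interactions of finite range that each involve a neuron or a bounded mask. The enlarged model is stable if $\rho<1$ and is not stable if $\rho>1$.*

The first statement is the classical Floquet criterion, adapted to this setting. The second shows that the linear part also governs the heterogeneous model, except possibly at $\rho=1$.

To compute $\rho$, choose a set $\mathcal A_0$ of sites with a common time, and let $\mathcal A_b$ be its translate by $b2^J$. Call these sites *anchors*. Call a path *free* if none of its interior sites is an anchor.

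**LEMMA 2.4.** *In a linear local model, assume that free paths have bounded length, and that every free path from $\mathcal A_0$ to an anchor ends in $\mathcal A_1$. Let $Z$ be the matrix of total weights of free paths from $\mathcal A_0$ to $\mathcal A_1$. Then $\rho$ is the spectral radius of $Z$.*

## 3. Two explicit stationarity regions.

Let $J\ge2$. Write $X$ for the rhythm of period $2$, $W^n$ for the rhythm of period $2^n$ with $n\in2:J$, and $V$ for the drift. Consider

$$\begin{aligned}
X_t&=aX_{t-2}+c\sum_{n=2}^JW^n_{t+2-2^n}+\sum_{n=2}^Jg_nV_{t+2-2^n}+\varepsilon^X_t,\\
W^n_t&=X_{t-2}+\varepsilon^n_t,\qquad V_t=X_{t-2}+\varepsilon^V_t,
\end{aligned}\tag{2}$$

where a term is omitted if it is not a site. Each $W^n$ records the fastest rhythm and feeds it back one cycle later. With two LFPs, viewed as real and imaginary parts, the parameters may be complex. The model is linear and local. Let $Q_c(z)=z^2+c$, and let $Q_c^n$ be its $n$th iterate.

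**THEOREM 3.1.**

1. *Take $P=2$, $c\in\mathbb C$, $a=0$ and $g_n=-2c/3$ for all $n$. Then $\rho=|Q_c^{J-1}(0)|/3$. The model is stable for every $J\ge2$ if and only if $c$ belongs to the Mandelbrot set.*
2. *Take $P=1$, $a\in\mathbb R$, $c=-6$, $g_J=-5/2$ and $g_n=0$ for $n<J$. For each $J$, the stable values of $a$ form $2^{J-1}$ bounded open intervals with disjoint closures. For every set $\mathcal J\subset\{2,3,\dots\}$, there is a real $a$ for which the model is stable exactly when $J\in\mathcal J$.*

The second region has $2^J$ boundary points. Any description of it by signs of polynomials in $a$ therefore has degrees summing to at least $2^J$, although the model has only $2J+1$ interactions. Moreover, stability at some resolutions implies nothing about the others.

The square in $Q_c$ arises because a cycle at one scale contains two cycles of the next finer scale. We now show that this mechanism is universal.

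## 4. Realization of polynomial iterations.

**4.1. Statement.** For a polynomial, $\|\cdot\|$ is the sum of the absolute values of its coefficients. For a polynomial map, it is the maximum of this sum over the coordinates. Let $\Omega$ be a nonempty finite set of monomials in $D$ variables, possibly including $1$. Write $|\omega|$ for the degree of $\omega$, and set

$$R=\sum_{\omega\in\Omega}(|\omega|+1),\qquad r=2R+1.$$

**THEOREM 4.1.** *Let $F_1,\dots,F_N:\mathbb R^D\to\mathbb R^D$ and $G:\mathbb R^D\to\mathbb R$ be polynomial, with $N\ge0$ and all monomials in $\Omega$. Let $x\in\mathbb R^D$ and $J\ge(N+1)r$. The construction below gives a linear local model with $P=1$ such that*

$$\rho=|G\circ F_N\circ\dots\circ F_1(x)|,\qquad\Gamma\le\max\{1,|x|_\infty,\|F_1\|,\dots,\|F_N\|,\|G\|\}.$$

**4.2. Construction.** A *register* is a pair $(\omega,k)$ with $\omega\in\Omega$ and $k\in0:|\omega|$. Number the registers by a bijection $s$ onto $1:R$ such that $s(\omega,k)=s(\omega,k-1)-1$.

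For $n\in0:N$, register $\alpha$ of *layer* $n$ is the rhythm with period

$$\tau(n,\alpha)=2^{nr+s(\alpha)}.$$

The drift alone forms layer $N+1$. All remaining rhythms are isolated. Put

$$T_n=2^{nr+R},\qquad\Delta(n,\omega)=\sum_{k=1}^{|\omega|}\tau(n,(\omega,k))<T_n.$$

All periods in layer $n$ divide $T_n$. All periods in layer $n+1$ are multiples of $2^{R+1}T_n$.

Write $\omega=x_{l_1}\cdots x_{l_{|\omega|}}$. In each layer $n\le N$, the pair $\alpha=(\omega,k-1)$, $\alpha^+=(\omega,k)$ is a *link of type* $l_k$. If $n\ge1$, the polynomial of this link is coordinate $l_k$ of $F_n$. Layer $N+1$ has one link, from the drift to itself, with polynomial $G$. For the drift we set $s=1$ and $\tau=2^J$.

In layer $0$, a link of type $l$ is an interaction from $\alpha$ to $\alpha^+$, with lag $\tau(0,\alpha^+)$ and weight $x_l$.

In a layer $n\ge1$, each term $c_\omega\omega$ of the polynomial of a link $(\alpha,\alpha^+)$ gives two interactions:

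| | Source | Target | Lag | Weight |
|---|---|---|---|---|
| Call | $\alpha$, layer $n$ | $(\omega,0)$, layer $n-1$ | $s(\alpha)T_{n-1}$ | $c_\omega$ |
| Return | $(\omega,\lvert\omega\rvert)$, layer $n-1$ | $\alpha^+$, layer $n$ | $\tau(n,\alpha^+)-s(\alpha)T_{n-1}-\Delta(n-1,\omega)$ | $1$ |

Different links share the same finer registers but call them at different phases. The phase acts as a return address: a return to the wrong link falls off the time grid.

**4.3. Self-similar families and small gain.** Suppose that all the $F_n$ equal $F$. Moving one layer up then preserves the weights and multiplies periods and lags by $2^r$. Only the interactions within layer $0$ and those of the drift are special.

For $J\ge r$, take $N=\lfloor J/r\rfloor-1$. We call the resulting sequence of models the *self-similar family* of $(F,G,x)$. It has a finite description, and its growth rates are

$$\rho_J=\big|G\big(F^{\lfloor J/r\rfloor-1}(x)\big)\big|.\tag{3}$$

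**REMARK 4.2.** If $|x|_\infty\le1$, the gain can be made at most any given $\theta>1$. Choose an integer $L\ge0$ with $\theta^L\ge\max(\|G\|,\max_n\|F_n\|)$. Add a variable $x_0$, whose initial value and update are both the constant $\theta$. Multiply $G$ and every original coordinate of every $F_n$ by $(x_0/\theta)^L$. The computed values are unchanged, and all norms are now at most $\theta$. This changes $\Omega$ and $r$, but preserves self-similarity.

## 5. How hard is an exact criterion?

**5.1. One resolution.** A *straight-line program* starts from $1$ and performs a list of additions, subtractions and multiplications on earlier values. PosSLP asks whether its final integer is positive [1].

Let STABILITY be the problem of deciding whether a linear local model is stable. The input consists of $J$ in unary and the list of its $E$ interactions, with lags and rational weights in binary.

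**THEOREM 5.1.** *STABILITY and PosSLP are equivalent under polynomial-time Turing reductions. More precisely:*

1. *The growth rate is the spectral radius of an $E\times E$ matrix that can be computed with at most $J(2E+1)$ matrix products. Stability is decided by polynomially many arithmetic operations and sign tests.*
2. *For each fixed $\theta>1$, PosSLP reduces to STABILITY restricted to models with $P=1$, $\Gamma\le\theta$ and $\rho\notin(1/2,2)$.*

The first part replaces the product of $2^J$ matrices by a computation of polynomial length. Its intermediate numbers can have exponentially many digits. The second part shows that the difficulty persists far from a unit root.

A polynomial-time stability test would give polynomial-time algorithms for PosSLP and for the sum-of-square-roots problem [1]. Under the constructive radical conjecture stated in [6], it would also imply $\mathrm{NP}\subseteq\mathrm{BPP}$, by Theorem 1.2 of that paper.

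**5.2. All resolutions.**

**THEOREM 5.2.** *Fix $\theta>1$. There are polynomial maps $F,G$ with rational coefficients, and a vector $x(a)$ with one coordinate equal to $a$ and the others fixed rationals, whose self-similar family has the following properties.*

1. *For all $a\in[0,1]$ and $J\ge r$, the model is linear and local, with $P=1$ and $\Gamma\le\theta$.*
2. *If $a=2^{-n}$ with $n\ge1$ an integer, then $\rho_J\notin(1/2,2)$ for all $J\ge r$. Either $\rho_J\le1/2$ for all $J\ge r$, or $\rho_J\ge2$ for all large $J$.*
3. *No algorithm decides from $n$ which alternative holds. The set of $n$ satisfying the first is not recursively enumerable.*

Consequently, any algorithmically checkable sufficient condition for stability at all resolutions misses a family with $\Gamma\le\theta$ and $\sup_J\rho_J\le1/2$. By Proposition 2.1, neither lower bound extends to any $\theta<1$. By Lemma 2.3, the stability of these examples is unchanged if neurons with arbitrary finite-range feedback are added.

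## 6. Conclusion.

The condition of [15] can be relaxed to $\Gamma<1$, uniformly in $J$. Just above this threshold, linear local models already contain arbitrary polynomial iteration. An exact criterion at one resolution has the complexity of PosSLP, and there is no algorithmic criterion for all resolutions.

These are worst-case results, with exact weights and unbounded $J$. They do not obstruct the study of a fitted model with $J=10$, to which Lemma 2.3 applies when its linear part is local and its other masks are bounded. They also do not concern the Lasso oracle inequality of [15], which does not assume stationarity. We do not know whether Theorem 5.2 holds for one LFP when only adjacent scales interact.

## SUPPLEMENTARY MATERIAL

**S.1. Proof of Proposition 2.1.** Attach independent Gaussian noises to the rhythm sites and independent uniform variables to the neuron sites. Start with $Y^{(0)}=0$. Obtain $Y^{(n+1)}$ by evaluating (1) on $Y^{(n)}$, then adding the noise or thresholding the uniform variable. These processes are adapted to the noises and jointly block stationary.

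Let $\delta_n$ be the sum of $\mathbb E|Y^{(n+1)}_v-Y^{(n)}_v|$ over the sites $v$ of one block. Thresholding a uniform variable at two points of $[0,1]$ gives an expected absolute difference equal to their distance. By periodicity, summing over targets in one block and all sources is the same as summing over sources in one block and all targets. Hence $\delta_{n+1}\le\Gamma\delta_n$. The iterates converge in $L^1$ to a block stationary solution.

For $q\ge1$, the sum $N_n$ of the $L^q$ norms over a block satisfies $N_{n+1}\le C_q+\Gamma N_n$ in the same way, with $C_q<\infty$. Fatou's lemma gives the moments.

Finally, in the notation of [15], splitting the lags into groups of $2^J$ gives

$$\Gamma\le(K\vee1)\sum_{k\ge1}\big(\|H^S(k)\|_{1,\infty}+\|H^W(k)\|_{1,\infty}\big)\le2^J\sum_{b\ge1}e_b.$$

Their condition makes the last expression smaller than $1$, since $(1+d)^{2^J}-1\ge2^Jd$. ∎

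**S.2. Proof of Lemma 2.3.**

*A state of dimension $E$.* The arrows of an interaction $e=(i',i,d,h)$ depart at the times of one residue class modulo $\max(\tau_i,\tau_{i'})$. By locality, at most one of them is *pending* at $t$, meaning that it departs before $t$ and arrives at or after $t$. Let $U_t(e)$ be the value at its source, or $0$ if there is no such arrow.

The value $Y^i_t$ is $\varepsilon^i_t$ plus the sum of $hU_t(e)$ over the arrows arriving at $(i,t)$. The new state is

$$U_{t+1}(e)=\begin{cases}Y^{i'}_t&\text{if an arrow of $e$ departs at }t,\\0&\text{if one arrives at $t$ and none departs},\\U_t(e)&\text{otherwise.}\end{cases}$$

Thus $U_{t+1}=A_tU_t+B_t\varepsilon_t$, with $2^J$-periodic matrices. Write $\bar U_b=U_{b2^J}$ and let $\bar\varepsilon_b$ collect the noises of block $b$. Then

$$\bar U_{b+1}=\Phi\bar U_b+\Psi\bar\varepsilon_b,\qquad\Phi=A_{2^J-1}\cdots A_0,\tag{4}$$

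for some matrix $\Psi$. Solutions without noise correspond bijectively to two-sided sequences satisfying $\bar U_{b+1}=\Phi\bar U_b$. The multipliers are therefore the nonzero eigenvalues of $\Phi$.

Every arrow pending at $0$ arrives within block $0$, and its effect can be reproduced by changing the noise at its target. A coordinate of $U_0$ with no pending arrow is overwritten before being read. Hence

$$\operatorname{range}\Phi\subset\operatorname{range}\Psi.\tag{5}$$

*The linear model.* If $\rho<1$, the series $\bar U_b=\sum_{k\ge0}\Phi^k\Psi\bar\varepsilon_{b-1-k}$ gives a block stationary solution.

If $\rho\ge1$, choose a complex row vector $u\ne0$ with $u\Phi=\lambda u$ and $|\lambda|=\rho$. By (5), $u\Psi\ne0$. For any solution, $u\bar U_b-\lambda^bu\bar U_0$ is centered Gaussian and independent of $\bar U_0$. Its second absolute moment is a positive multiple of $\sum_{k=0}^{b-1}\rho^{2k}$, which tends to infinity. So $(u\bar U_b)_{b\ge0}$ is not tight, and the solution is not block stationary.

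*The enlarged model.* Equation (4) holds with $\bar\varepsilon_b+\zeta_b$ in place of $\bar\varepsilon_b$, where $\zeta_b$ is bounded by a deterministic constant.

If $\rho<1$, the process started from the null past has bounded first moments. A sufficiently long window of consecutive blocks is a Markov chain, which is Feller because the masks are continuous. The Krylov–Bogoliubov theorem gives an invariant law.

If $\rho>1$, block stationarity would imply $\lambda^{-b}u\bar U_b\to0$ in probability. It would follow that

$$u\bar U_0+\sum_{b\ge0}\lambda^{-b-1}u\Psi\bar\varepsilon_b=-\sum_{b\ge0}\lambda^{-b-1}u\Psi\zeta_b.$$

The right side is bounded. The series on the left is a nonconstant Gaussian variable independent of $\bar U_0$. This is impossible. ∎

**S.3. Proof of Lemma 2.4.** In the equations without noise, substitute backwards from a site until anchors are reached. This terminates because free paths have bounded length. The value at the site is then a sum over the free paths reaching it from an anchor, each contributing its weight times the value at that anchor.

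A solution is thus determined by its vectors $y_b$ of values on $\mathcal A_b$, and $y_{b+1}=Zy_b$. Conversely, the same path formula extends any such two-sided sequence to a solution. This correspondence commutes with the block shift, so the multipliers are the nonzero eigenvalues of $Z$. ∎

**S.4. Proof of Theorem 3.1.** Label the site of $X_{t-2}$ by $t$. After eliminating the slower sites, the paths of (2) consist of the following jumps:

- from $t$ to $t+2$, with weight $a$, for even $t$;
- from $t$ to $t+2^n$, with weight $c$, for $t\in2^n\mathbb Z$ and $n\in2:J$;
- from $t$ to $t+2^n$, with weight $g_n$, for $t\in2^J\mathbb Z$ and $n\in2:J$.

No jump passes over a multiple of $2^J$. Lemma 2.4 therefore applies with these labels as anchors. In the complex case, $Z$ is multiplication by a complex number, whose modulus is its spectral radius.

First omit the drift. Let $z_n$ be the total weight of the paths across a dyadic interval of length $2^n$. Then $z_1=a$. For $n\ge2$, a path either makes one jump of weight $c$ or passes through the midpoint. Thus

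$$z_n=z_{n-1}^2+c,\qquad z_J=Q_c^{J-1}(a).$$

In case 1, the drift multiplies the total weight of each jump leaving an anchor by $1/3$ and changes no other jump. Hence $Z=Q_c^{J-1}(0)/3$. The Mandelbrot set consists of the $c$ for which the orbit of $0$ is bounded, and such an orbit stays in the closed disk of radius $2$ [7, Chapter VIII]. Membership is therefore equivalent to $|Q_c^n(0)|<3$ for all $n\ge1$. Lemma 2.3 concludes this case.

In case 2, $Z=Q_{-6}^{J-1}(a)-5/2$, so stability means $Q_{-6}^{J-1}(a)\in(3/2,7/2)$. The inverse branches $z\mapsto\pm\sqrt{z+6}$ map $[-7/2,7/2]$ homeomorphically onto two disjoint subintervals of itself. This gives the $2^{J-1}$ intervals.

The same branches map $[-3,3]$ onto $I_+=[\sqrt3,3]$ and $I_-=[-3,-\sqrt3]$. By nested compact sets, there is an $a$ with $Q_{-6}^{J-1}(a)\in I_+$ for $J\in\mathcal J$ and $Q_{-6}^{J-1}(a)\in I_-$ for the other $J\ge2$. The first case is stable and the second is not. ∎

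**S.5. Proof of Theorem 4.1.** For $n\ge1$,

$$s(\alpha)T_{n-1}+\Delta(n-1,\omega)<(R+1)T_{n-1}<2^{R+1}T_{n-1}.$$

All calls and returns therefore have positive lags and are local. The interactions within layer $0$ are local as well.

Put $x^{(0)}=x$ and $x^{(n)}=F_n(x^{(n-1)})$. An *$n$-excursion* is a path whose endpoints lie in layer $n$ and whose interior lies in lower layers. We prove the following by induction on $n$.

*Claim. An $n$-excursion from register $\alpha$ at time $t$ exists only if $\alpha$ starts a link. It then ends at $\alpha^+$ at time $t+\tau(n,\alpha^+)$. For each starting site, the total weight of these excursions is $x^{(n)}_l$ if the link has type $l$, and $G(x^{(N)})$ for the drift.*

For $n=0$ this is the definition. Let $n\ge1$. An excursion begins with a call to some $(\omega,0)$ in layer $n-1$, at time $t+s(\alpha)T_{n-1}$. Every call of the link is available, since this time is a multiple of $T_{n-1}$.

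Arrows never skip a layer. The path therefore continues with $(n-1)$-excursions and ends with a return. By induction, these excursions follow the registers of $\omega$ in order. Only $(\omega,|\omega|)$ sends returns, and it is reached at time

$$t+s(\alpha)T_{n-1}+\Delta(n-1,\omega).$$

A return belonging to a link $(\beta,\beta^+)$ would land at time

$$t+\tau(n,\beta^+)+\big(s(\alpha)-s(\beta)\big)T_{n-1}.\tag{6}$$

For this to be a site of layer $n$, it must be a multiple of $2^{R+1}T_{n-1}$. The first two terms are such multiples, and $|s(\alpha)-s(\beta)|<R$. This forces $\beta=\alpha$. Conversely, the return with $\beta=\alpha$ lands on a site, since $\tau(n,\alpha^+)$ divides $\tau(n,\alpha)$, which divides $t$.

By induction, the excursions that call $\omega$ have total weight $c_\omega\,\omega(x^{(n-1)})$. Summing over $\omega$ proves the claim.

For $n\le N$, a path confined to layers $0:n$ visits layer $n$ at most $R$ times, because its successive visits follow the registers of one monomial. By induction on $n$, such paths have bounded length. Lemma 2.4 applies with the drift sites as anchors and gives $\rho=|G(x^{(N)})|$.

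It remains to bound the gain. A register that starts a link sends either one arrow of weight $x_l$, or calls of total absolute weight at most $\|F_n\|$ or $\|G\|$. Any other register sends only returns. The congruence used in (6) shows that at most one return leaves each site, and its weight is $1$. ∎

**S.6. Proof of Theorem 5.1.**

*Upper bound.* The matrix $A_t$ of S.2 depends only on which arrows depart or arrive at $t$. This is determined by $2E$ congruences $t\equiv u\pmod{2^m}$, with $m\le J$. For $n\in0:J$, set

$$\Phi_{n,k}=A_{(k+1)2^n-1}\cdots A_{k2^n}.$$

A congruence with $m\le n$ holds at the same relative positions in every interval $k2^n:(k+1)2^n-1$. A congruence with $m>n$ holds in this interval if and only if

$$k\equiv\lfloor u/2^n\rfloor\pmod{2^{m-n}},\tag{7}$$

and then only at the relative position $u\bmod2^n$. Hence $\Phi_{n,k}$ depends on $k$ only through the list of classes (7) containing $k$. Call this list the signature of $k$.

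Residue classes modulo powers of two are nested or disjoint. A nonempty signature is thus determined by its smallest class, and there are at most $2E+1$ signatures for each $n$. Starting from $\Phi=\Phi_{J,0}$, use

$$\Phi_{n,k}=\Phi_{n-1,2k+1}\Phi_{n-1,2k},$$

keeping one representative of each signature at each level. This takes at most $J(2E+1)$ products, which can be listed in polynomial time.

Computing the characteristic polynomial of $\Phi$ and applying the Schur–Cohn test decides whether $\rho<1$, using polynomially many arithmetic operations and sign tests. Store each rational number as two straight-line programs, for its numerator and denominator. Each sign test then takes a bounded number of PosSLP queries.

*Lower bound.* Decreasing $\theta$ if needed, assume it is rational. Let $z$ be computed from $1$ and $1/2$ by a program of length $N$. Take $x=(1,1/2,0,\dots,0)$. Let $F_n$ write the result of instruction $n$ in a new coordinate and copy the others, and let $G$ read the output.

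These maps have degree and norm at most $2$, and involve $O(N)$ monomials. Theorem 4.1 and Remark 4.2 produce in polynomial time a model with

$$P=1,\qquad J=O_\theta(N^2),\qquad\Gamma\le\theta,\qquad\rho=|z|.$$

Suppose that an oracle answers "stable" when $\rho\le1/2$, answers "unstable" when $\rho\ge2$, and answers arbitrarily otherwise. Let $A$ be the integer in a PosSLP instance. Replacing it by $2A-1$, we may assume $A\neq0$. If its program has length $N$, then $1\le|A|\le2^B$ with $B=2^N$.

For $b\in-1:B+1$, repeated squaring gives a program of length $O(N)$ for $z=A2^{-b}$. The oracle answers "unstable" at $b=-1$ and "stable" at $b=B+1$. In $O(N)$ queries, bisection finds a $b$ with answer "unstable" at $b$ and "stable" at $b+1$. Then $y=A2^{-b}$ satisfies $1/2<|y|<4$.

Make one last query with $z=(1-y/4)^8$. If $A>0$, then $0<z<(7/8)^8<1/2$. If $A<0$, then $z>(9/8)^8>2$. The answer gives the sign of $A$. ∎

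**S.7. Proof of Theorem 5.2.** We need a version with a margin of the undecidability result of [14]. We prove it directly, using error-contracting functions in the spirit of [12].

**LEMMA S.1.** *There are rational polynomial maps $F,G$, a recursively enumerable undecidable set $\mathcal H$ of positive integers, and a vector $x(a)$ with one coordinate $a$ and the others fixed in $\{0,1\}$, with the following property. For $n\ge1$, put $z_t=G(F^t(x(2^{-n})))$. If $n\notin\mathcal H$, then $|z_t|\le1/2$ for all $t$. If $n\in\mathcal H$, then $|z_t|\le1/2$ before some finite time and $z_t\ge2$ from that time on.*

The theorem follows from this lemma, formula (3) and Remark 4.2, applied with a rational number in $(1,\theta]$.

*Proof of the lemma. Step 1: a counter machine.* Given a finite list of positive fractions, replace a positive integer by its first product with a member of the list that is an integer. Repeat, and stop if there is no such product. By Conway's universality theorem [9], there is a list for which the set $\mathcal H$ of inputs leading to a stop is undecidable. This set is recursively enumerable.

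Let $q\ge2$ be a common multiple of the denominators. For each residue $u\in0:q-1$, the procedure either stops at all numbers $qk+u$, or sends them to $\alpha_uk+\beta_u$, with nonnegative integers $\alpha_u,\beta_u$.

Implement it with two counters $(n_1,n_2)$, starting from $(n,0)$ in state $(1,0)$:

| State | Test | Move |
|---|---|---|
| $(1,u)$ | $n_1>0$ | Subtract $1$ from $n_1$. Add $1$ to $n_2$ if $u=q-1$. Go to $(1,u+1\bmod q)$. |
| $(1,u)$ | $n_1=0$ | Go to *stop* if $u$ is a stopping residue. Otherwise add $\beta_u$ to $n_1$ and go to $(2,u)$. |
| $(2,u)$ | $n_2>0$ | Subtract $1$ from $n_2$ and add $\alpha_u$ to $n_1$. |
| $(2,u)$ | $n_2=0$ | Go to $(1,0)$. |
| *stop* | none | Stay. |

The states $(2,u)$ exist only for the nonstopping residues. Let $\mathcal T$ be the finite set of moves, and let $\delta_i(e)$ be the change of counter $i$ under move $e$. A move with test $n_i=0$ is a *zero move* of counter $i$.

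Let $e_t$ be the move at step $t$, and let $m_t$ be the value of the counter tested, with $m_t=\infty$ in state *stop*. The run alternates between emptying the two counters. During each such phase, the tested value decreases by one down to $0$. Therefore

$$\sum_{t\in I}2^{-m_t}\le4\quad\text{if the interval $I$ contains no zero move of a given counter.}\tag{8}$$

*Step 2: the polynomial map.* Fix a small $\eta>0$. There is a rational polynomial $\chi$ with

$$|\chi(y)|\le\eta|y|\ \text{ on }[-\tfrac23,\tfrac23],\qquad|\chi(y)-1|\le\eta|y-1|\ \text{ on }[\tfrac34,\tfrac54].$$

Indeed, take $\chi(y)=y+y(y-1)p(y)$, where $p$ uniformly approximates $1/(1-y)$ on the first interval and $-1/y$ on the second.

Use variables $x_1,x_2$, and one variable $s_\sigma$ for each state $\sigma$. For $\sigma=(i,u)$, give its zero move the weight $w_e=s_\sigma\chi(x_i)$ and its other move the weight $w_e=s_\sigma(1-\chi(x_i))$. The move from *stop* has weight $s_{stop}$. Let $\pi_{i,e}=2-x_i$ if $e$ is a zero move of counter $i$, and $\pi_{i,e}=1$ otherwise. Define $F$ by

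$$s'_\sigma=\chi\Big(\sum_{e\text{ leading to }\sigma}w_e\Big),\qquad x'_i=x_i\sum_{e\in\mathcal T}w_e\,2^{-\delta_i(e)}\pi_{i,e}.$$

Start with $x_1=a=2^{-n}$, $x_2=1$ and $s$ equal to the indicator of state $(1,0)$.

*Step 3: control of the errors.* Let $\gamma_i(t)=\log(2^{n_i(t)}x_i(t))$. Let $d_t$ be the supremum distance between $s(t)$ and the indicator of the true state. Put

$$v_t=\sum_{e\in\mathcal T}|w_e(t)-\mathbb 1_{e=e_t}|,\qquad v_{-1}=0.$$

For $\eta$ small enough, depending only on the machine, we prove by induction that

$$x_i(t)>0,\qquad|\gamma_i(t)|\le\tfrac15,\qquad d_t\le\eta v_{t-1},\qquad v_{t-1}\le8\eta.\tag{9}$$

This holds at $t=0$. Assume it holds up to $t$. Then $x_i\in[3/4,5/4]$ if $n_i=0$, and $x_i\in(0,2/3]$ otherwise. Hence

$$|\chi(x_i)-\mathbb 1_{n_i=0}|\le2\eta\,2^{-n_i}.$$

If $\eta\le1/(4|\mathcal T|)$, it follows that

$$v_t\le2|\mathcal T|d_t+4\eta2^{-m_t}\le\tfrac12v_{t-1}+4\eta2^{-m_t}\le8\eta.\tag{10}$$

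If also $\eta\le1/32$, then $v_t\le1/4$, and the properties of $\chi$ give $d_{t+1}\le\eta v_t$.

All the $\pi_{i,e}$ lie in $[3/4,2]$. There is thus a constant $C\ge1$, depending only on the machine, such that

$$2^{n_i(t+1)}x_i(t+1)=\exp(\gamma_i(t))\,\pi_{i,e_t}(1+\xi),\qquad|\xi|\le Cv_t.$$

Require also $\eta\le1/(960C)$. Then $x_i(t+1)>0$ and $|\log(1+\xi)|\le2Cv_t$.

If $e_t$ is not a zero move of counter $i$, we get $|\gamma_i(t+1)|\le|\gamma_i(t)|+2Cv_t$. If it is, then

$$\exp(\gamma_i(t))\,\pi_{i,e_t}=1-(1-x_i)^2\in[\tfrac{15}{16},1],$$

and $|\gamma_i(t+1)|\le1/10+2Cv_t$.

Let $t_0\le t$ be the time of the last zero move of counter $i$, or $-1$ if there is none. Summing (10) and using (8) gives

$$\sum_{k=t_0+1}^tv_k\le v_{t_0}+32\eta\le40\eta.$$

Therefore $|\gamma_i(t+1)|\le1/10+96C\eta\le1/5$, which completes the induction.

By (9), $d_t\le8\eta^2\le1/8$ for all $t$. The polynomial $G=4s_{stop}$ then has absolute value at most $1/2$ before the machine stops, and is at least $2$ afterwards. ∎
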